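\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\NCOMP}{\mathtt{NCOMP}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathrm{P}^{(\mathrm{e})}}

\begin{document}

\title{A Simpler Analysis of Group Testing under Dilution Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In non-adaptive group testing, $d$ defectives hidden among $n$ items must be found from pooled tests that are all chosen in advance. With dilution noise, each defective in a pool independently fails to register with probability $q$. Arpino, Grometto and Bandeira proved that, for a Bernoulli design whose density is matched to $q$, the $\NCOMP$ decoder needs $\mathcal{O}(d\log n/(1-q))$ tests, and that no decoder improves on this order as $q\to1$. We give a simpler proof. For one value of its threshold, $\NCOMP$ is a maximum likelihood test on each item, and a single product formula then bounds false positives and false negatives together. For the converse, Jensen's inequality and one exact expectation limit the rate to $1-q$ bits per test. The proof invokes no concentration inequality and optimises no parameter. For $d=\Theta(n^\theta)$, the two bounds agree within a factor $8/(1-\theta)$ at every noise level.
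\end{abstract}

\maketitle

\section{Introduction}

Group testing asks how few pooled tests suffice to locate $d$ defective items in a population of size $n$. An ideal test reports whether its pool contains a defective, and in the non-adaptive problem all pools are fixed before any outcome is seen. Applications range from medical screening to communications; see the survey \cite{AJS}. In a laboratory, pooling can weaken a sample until it goes undetected, an effect studied by Hwang \cite{Hwang}. The \emph{dilution} model captures this by silencing each defective in each pool independently with probability $q$. A pool with $z$ defectives therefore tests negative with probability $q^z$.

Arpino, Grometto and Bandeira \cite{AGB} considered the Bernoulli design whose pools are enlarged by a factor $1/(1-q)$, so that about half of the outcomes stay positive. They proved that the threshold decoder $\NCOMP$ succeeds with $\mathcal{O}(d\log n/(1-q))$ tests. They also proved a converse for all decoders, which has the same order as $q\to1$.

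This note proves both results by a shorter route. $\NCOMP$ judges an item by the outcomes of the tests that contain it, and this record has one of just two product laws, according to the status of the item. With the right threshold, $\NCOMP$ selects the law under which the record is more likely. It can then err only with probability at most the overlap of the two laws, and the overlap is bounded by a sum that factorises over the tests. In the converse, the entropy that has to be estimated is bounded by a second moment, which for this design can be computed exactly.

\section{Related Work}

Atia and Saligrama \cite{AS} showed that $\mathcal{O}(d\log n/(1-q)^2)$ tests suffice under dilution, and Cheraghchi et al.\ \cite{CHKV} studied a distance decoder for this kind of noise. Laarhoven \cite{L13} derived the scaling $d\log n/(1-q)$ for $d=n^{o(1)}$ under the assumption that item scores are Gaussian.

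$\NCOMP$ is due to Chan et al.\ \cite{CCJS}. Its analysis in \cite{AGB} treats the two types of error separately. For each type, it conditions on the number of tests containing an item, applies a binomial tail bound and sums over that number. The threshold is then found by balancing the two estimates. The converse rate in \cite{AGB} is estimated by cutting a Poisson variable into ranges and applying a tail bound to each. Cheng, Jaggi and Zhou \cite{CJZ} treat general monotone test functions, of which dilution is one. They use the same kind of decoder with a midpoint threshold, first showing that every item lies in enough tests and then controlling its fraction of positive tests. Their converse, like ours, bounds a mutual information through a second moment.

Our tools are classical. The inequality $\min(u,v)\le\sqrt{uv}$, applied to two likelihoods, is the Bhattacharyya bound of hypothesis testing \cite{Bhat,Kailath}. Decoding each item by a likelihood ratio goes back to Malyutov and Mateev \cite{MM}, and Scarlett and Cevher \cite{SC} extended its analysis to growing $d$ using Bernstein's inequality. Closest in method is Laarhoven \cite{L14}, who bounds the errors of such decoders by the sums $\sum u^tv^{1-t}$, of which Bhattacharyya's is the case $t=1/2$. These decoders also score the tests that omit the item, so they differ from $\NCOMP$. Franco-Vivo \cite{FV} applies the Bhattacharyya bound to Gaussian approximations of scores in the noiseless model. What we add is the observation that the bound applies, with no approximation, to $\NCOMP$ itself, together with the identity \eqref{eq:collision} below.

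\section{Problem Setup}\label{sec:setup}

We use the model of \cite{AGB}, and write $\log$ for the natural logarithm. Fix $q,\theta\in(0,1)$ and let $n\to\infty$ with $d=\Theta(n^\theta)$. The defective set $\Dset$ is uniform among the $d$-subsets of $\{1,\dots,n\}$. Independently of $\Dset$, the design $M\in\{0,1\}^{N\times n}$ places each item in each of $N$ tests independently with probability
\[
p=\frac{\alpha}{d},\qquad\text{where}\quad \alpha=\frac{\log 2}{1-q}.
\]
We take $n$ large enough that $p<1$. Every occurrence of an item in a test is diluted independently with probability $q$. The outcome $y_t$ of test $t$ is $1$ (positive) if the test contains an undiluted defective, and $0$ (negative) otherwise.

A decoder $\mathtt{A}$ computes an estimate of $\Dset$ from $M$ and $\mathbf{y}=(y_1,\dots,y_N)$, and $\Pe_{\mathtt{A}}$ is the probability that this estimate differs from $\Dset$. We write $N_{\mathtt{A}}$ for the number of tests that $\mathtt{A}$ requires for $\Pe_{\mathtt{A}}\to0$. Thus an upper bound on $N_{\mathtt{A}}$ exhibits a sequence $N=N(n)$ with vanishing error, and a lower bound applies to every such sequence. The rate is $\log_2\binom nd/N$, and we recall that $\log_2\binom nd\sim(1-\theta)\,d\log_2 n$.

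\section{Achievability Bounds}

Algorithm \ref{alg:ncomp} states $\NCOMP$ in the parametrisation of \cite{AGB}, where the design parameter $\Delta$ sets the threshold. The theorem that follows is \cite[Theorem 1]{AGB} with an explicit constant.

\begin{algorithm}[ht]
\caption{$\NCOMP$ with parameter $\Delta$}\label{alg:ncomp}
\begin{algorithmic}[1]
\For{each item $i$}
  \State $G\gets$ number of tests that contain $i$
  \State $P\gets$ number of those tests that are positive
  \State declare $i$ defective if and only if $P\ge \bigl(1-q(1+\Delta)\bigr)\,G$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
In the setting of Section \ref{sec:setup}, with $\Delta$ chosen as in \eqref{eq:tau},
\[
N_{\NCOMP}\le\frac{C\,d\log n}{1-q}\,(1+o(1)),\qquad C=\frac{8}{\log 2}.
\]
\end{theorem}

\begin{proof}
Condition on $\Dset$ and fix an item $i$. Each defective appears undiluted in a given test with probability $\lambda=p(1-q)=(\log 2)/d$, independently of the others. So a test containing $i$ is negative with probability
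\[
a=(1-\lambda)^d\quad\text{if } i\notin\Dset,
\qquad\qquad
b=q(1-\lambda)^{d-1}\quad\text{if } i\in\Dset.
\]
We have $0<b<a<1$, because
\begin{equation}\label{eq:gap}
a-b=(1-q)(1-p)(1-\lambda)^{d-1}\sim\frac{1-q}{2}.
\end{equation}

\smallskip\noindent
\textbf{The threshold:} Define the \emph{record} $w\in\{*,0,1\}^N$ of item $i$ by $w_t=y_t$ if test $t$ contains $i$, and $w_t=*$ otherwise. Its letters are independent and equal $*,0,1$ with probabilities $1-p$, $px$, $p(1-x)$, where $x=a$ if $i\notin\Dset$ and $x=b$ if $i\in\Dset$. Call this product law $Q_x$. With $G$ and $P$ as in Algorithm \ref{alg:ncomp},
\[
\frac{Q_b(w)}{Q_a(w)}=\Bigl(\frac ba\Bigr)^{G-P}\Bigl(\frac{1-b}{1-a}\Bigr)^{P}.
\]
Taking logarithms shows that $\NCOMP$ declares $i$ defective exactly when $Q_b(w)\ge Q_a(w)$, provided that we define $\Delta$ by
\begin{equation}\label{eq:tau}
1-q(1+\Delta)=\frac{\log\frac ab}{\log\frac ab+\log\frac{1-b}{1-a}}.
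\end{equation}

\smallskip\noindent
\textbf{The error probability:} Whatever the status of $i$, a record on which $\NCOMP$ errs has true probability $\min\{Q_a(w),Q_b(w)\}$, which is at most $\sqrt{Q_a(w)Q_b(w)}$. Summing over all records, letter by letter, we find that $i$ is misclassified with probability at most
\[
\sum_w\sqrt{Q_a(w)Q_b(w)}=\Bigl(1-p+p\sqrt{ab}+p\sqrt{(1-a)(1-b)}\Bigr)^N.
\]
By Cauchy--Schwarz for the vectors $(\sqrt a,\sqrt{1-b})$ and $(\sqrt b,\sqrt{1-a})$,
\[
\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}\le1-\tfrac12(a-b)^2.
\]
A union bound over the $n$ items gives
\begin{equation}\label{eq:finite}
\Pe_{\NCOMP}\le n\bigl(1-\tfrac12p(a-b)^2\bigr)^N\le n\,e^{-Np(a-b)^2/2}.
\end{equation}
This is at most $1/\log n$ for
\[
N=\left\lceil\frac{2\log(n\log n)}{p(a-b)^2}\right\rceil\sim\frac{8}{\log2}\cdot\frac{d\log n}{1-q},
\]
where the last step uses \eqref{eq:gap} and $p=(\log 2)/(d(1-q))$.
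\end{proof}

In terms of rates, Theorem \ref{thm:ach} says that $\NCOMP$ achieves $(1-\theta)(1-q)/8$ bits per test.

\section{Converse Bounds}

Let $H_b(x)=-x\log_2x-(1-x)\log_2(1-x)$ be the binary entropy, let $Z$ be a Poisson variable of mean $\alpha$, and put
\[
R_{\mathtt{IT}}(q)=1-\E\,H_b(q^Z).
\]
This is positive, since $H_b\le1$ and $H_b(q^Z)=0$ on the event $Z=0$. The first inequality below is \cite[Theorem 2]{AGB}, and we derive it from Fano's inequality as is done there. The second sharpens the estimate $R_{\mathtt{IT}}(q)=\mathcal{O}(1-q)$ for $q\to1$ from \cite[Section 5]{AGB}.

\begin{theorem}\label{thm:conv}
In the setting of Section \ref{sec:setup}, every decoder $\mathtt{A}$ satisfies
\[
N_{\mathtt{A}}\ge\frac{\log_2\binom nd}{R_{\mathtt{IT}}(q)}\,(1+o(1)).
\]
Moreover, $R_{\mathtt{IT}}(q)\le1-q$ for every $q\in(0,1)$.
\end{theorem}

\begin{proof}
\textbf{The number of tests:} Given $M$ and $\Dset$, the outcomes are independent, and a test holding $z$ defectives has entropy $H_b(q^z)$. Hence $H(\mathbf{y}\mid M,\Dset)=N\,\E H_b(q^{Z_d})$, where $Z_d\sim\mathrm{Bin}(d,\alpha/d)$ and entropies are in bits. Fano's inequality \cite[Theorem 2.10.1]{CT} states that $H(\Dset\mid M,\mathbf{y})\le1+\Pe_{\mathtt{A}}\log_2\binom nd$. Since $H(\Dset\mid M)=\log_2\binom nd$ and $H(\mathbf{y}\mid M)\le N$, we obtain
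\[
\bigl(1-\Pe_{\mathtt{A}}\bigr)\log_2\binom nd-1\le I(\Dset;\mathbf{y}\mid M)\le N\bigl(1-\E H_b(q^{Z_d})\bigr).
\]
As $Z_d\to Z$ in distribution and $H_b$ is bounded, the factor multiplying $N$ tends to $R_{\mathtt{IT}}(q)$. Letting $\Pe_{\mathtt{A}}\to0$ proves the first claim.

\smallskip\noindent
\textbf{The rate:} The generating function $\E s^Z=e^{-\alpha(1-s)}=2^{-(1-s)/(1-q)}$ gives $\E q^Z=1/2$ and $\E q^{2Z}=2^{-1-q}$. Therefore
\begin{equation}\label{eq:collision}
\E\bigl[q^{2Z}+(1-q^Z)^2\bigr]=1-2\,\E q^Z+2\,\E q^{2Z}=2^{-q}.
\end{equation}
Concavity of the logarithm gives the standard bound $H_b(x)\ge-\log_2\bigl(x^2+(1-x)^2\bigr)$. By Jensen's inequality and \eqref{eq:collision}, it follows that $\E H_b(q^Z)\ge-\log_2 2^{-q}=q$.
\end{proof}

\section{Discussion}

Together, the two theorems show that for every $q\in(0,1)$ and every decoder $\mathtt{A}$,
\[
N_{\mathtt{A}}\ge(1-\theta+o(1))\,\frac{d\log_2n}{1-q},
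\qquad
N_{\NCOMP}\le(8+o(1))\,\frac{d\log_2n}{1-q}.
\]
These are the matching bounds of \cite{AGB}, with constants that do not depend on the noise level. The estimate \eqref{eq:finite} holds at finite $n$. Consequently, Theorem \ref{thm:ach} remains true when $q$ varies with $n$, as long as $d(1-q)\to\infty$, since this is all that \eqref{eq:gap} requires.

We have not optimised the constant $C$, which \cite[Theorem 1]{AGB} leaves unspecified. Balancing the two error estimates in the proof given there leads to $4(1+\sqrt\theta)^2/((1-e^{-2})\log2)$. Our value $8/\log2$ is smaller when $\theta\ge0.1$ and larger when $\theta$ is close to $0$. The loss for small $\theta$ comes from treating both types of error alike, although there are fewer defectives than non-defectives.

Finally, dilution enters \eqref{eq:finite} only through the numbers $a$ and $b$. The same bound therefore holds for any Bernoulli design in which tests respond independently, according to the number of defectives they contain, and $0<b<a<1$.

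\end{document}
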